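\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,bm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\mm}{\mathbf{m}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Elementary Proofs for Prediction with\\ Unpredictable Feature Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the features of a data stream expire at unpredictable times, the samples that link the old features to the new ones are incomplete. Hou, Zhang and Zhou proved that these samples can be recovered exactly from a few observed entries. Their proof rests on the matrix Chernoff inequality for sampling without replacement. In this paper, we prove their theorem without any matrix concentration. We reveal the entries one at a time, and a trace identity shows that the expected number of undetermined dimensions decays geometrically. The argument gives the optimal constant $1$ in place of $7$. We also reprove their other theorem, the loss bound for the ensemble, from convexity and the inequality $\cosh z\le e^{z^2/2}$, and obtain a slightly smaller bound. Both proofs are self-contained and concern the original algorithms.
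\end{abstract}

\section{Introduction}
\label{section:introduction}
A long-running data stream can outlive its features. In a sensor network, for example, the old sensors fail one after another and a new set takes their place. A model trained on the old readings stays useful only if these can be related to the new readings, and the relation has to be learned while the old sensors are already failing.

Hou, Zhang and Zhou~\cite{PUFE} call this problem \emph{Prediction with Unpredictable Feature Evolution} (PUFE). Their stream has three periods:
\begin{itemize}
\item In the first $T_1-b$ rounds, all $d_1$ old features are visible. The samples are the rows of a matrix $A$.
\item In the next $b$ rounds, the new features are visible, together with some of the old ones. The old features form a partially observed matrix $M\in\R^{b\times d_1}$.
\item In the last $T_2$ rounds, only the new features remain, and the learner predicts with an ensemble of base models.
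\end{itemize}

Their main theorem~\cite[Theorem~1]{PUFE} concerns the completion of $M$. If $A$ has rank $r$ and incoherence $\mu$, then $7\mu r\ln(rb/\delta)$ random entries per row give exact recovery with probability at least $1-\delta$. The proof bounds the least eigenvalue of a random Gram matrix by the matrix Chernoff inequality of~\cite{Tropp11}. That inequality is derived from Lieb's concavity theorem and a comparison between sampling with and without replacement~\cite{GrossNesme}. However, exact recovery only asks that the Gram matrix have full rank, and rank can be followed by counting.

Our contributions are the following:
\begin{enumerate}
\item we prove the recovery theorem from one trace identity and Markov's inequality, with the optimal constant;
\item we prove the loss bound~\cite[Theorem~2]{PUFE} from a single short lemma, so that both guarantees of PUFE are obtained without citing any lemma from the literature.
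\end{enumerate}
Section~\ref{section:framework} fixes the assumptions, and Section~\ref{section:approach} states the theorems and explains the simplifications. Section~\ref{section:related} discusses earlier work and the ideas we borrow, and Section~\ref{section:conclusion} concludes. The complete proofs are in the Appendix.

\section{Framework}
\label{section:framework}
PUFE trains a model on $A$, completes $M$, fits a map from the new features to the old ones, and then combines base models. The two guarantees concern the second and fourth steps, and they are independent of each other.

For the second step, $A$ is a fixed matrix of rank $r\ge1$. The columns of $V\in\R^{d_1\times r}$ are its top $r$ right singular vectors. We write $\vv_1^\top,\ldots,\vv_{d_1}^\top$ for the \emph{rows} of $V$. The incoherence $\mu=\mu(r)$ of~\cite{PUFE} is the larger of $\frac{d_1}{r}\max_j\|\vv_j\|^2$ and the analogous quantity for the left singular vectors. We only use
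\begin{equation}
\label{eq:frame}
\sum_{j=1}^{d_1}\vv_j\vv_j^\top=I_r,\qquad \|\vv_j\|^2\le\frac{\mu r}{d_1}\quad\text{for all }j.
\end{equation}
Taking traces shows that $\mu\ge1$. As in~\cite{PUFE}, each row $\mm_i^\top$ of $M$ lies in the row space of $A$. It is observed on a set $\Omega_i\subseteq\{1,\ldots,d_1\}$ of prescribed size, sampled uniformly without replacement. We allow any dependence among these sets. When expired features never return, the sets are \emph{nested}: $\Omega_1\supseteq\cdots\supseteq\Omega_b$.

For the fourth step, we number the rounds of the last period $t=1,\ldots,T_2$, and let $N$ be the total number of base models that appear in it ($N_{T_2}$ in~\cite{PUFE}). The loss $\ell(p,y)$ is nonnegative and convex in $p$. In round $t$, model $i$ has a prediction $p_{i,t}$ with $\ell(p_{i,t},y_t)\in[0,1]$, where $y_t$ is the label. It also has a confidence $\I_{i,t}\in[0,1]$. A model with confidence $0$, such as one not yet created, is \emph{asleep}. At least one model is awake in each round. Nothing is assumed about how the predictions and labels are generated.

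\section{The Proposed Approach}
\label{section:approach}
We treat the two steps in turn, recalling each rule of~\cite{PUFE} before stating its guarantee.

\subsection{Complete Matrix $M$}
Let $V_\Omega$ consist of the rows of $V$ indexed by $\Omega$, and let $\mm_{i,\Omega_i}$ be the observed part of $\mm_i$. Algorithm~3 of~\cite{PUFE} returns the least squares estimate
\begin{equation}
\label{eq:recover}
\widehat{\mm}_i=V(V_{\Omega_i}^\top V_{\Omega_i})^{-1}V_{\Omega_i}^\top\mm_{i,\Omega_i}.
\end{equation}

\begin{thm}
\label{thm:complete}
Let $\delta\in(0,1)$, and suppose that every row of $M$ has at least $s$ observed entries, where
\[
s\ge\mu r\ln(rb/\delta).
\]
Then, with probability at least $1-\delta$, the estimate \eqref{eq:recover} is defined and equals $\mm_i$ for all $i=1,\ldots,b$. If the sets $\Omega_i$ are nested, $s\ge\mu r\ln(r/\delta)$ is enough.
\end{thm}

\begin{remark}
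This contains \cite[Theorem~1]{PUFE}, which asks for $s\ge7\mu r\ln(rb/\delta)$. The proof comes down to one observation. If the rows of $V$ drawn so far leave $k$ dimensions unspanned, then by \eqref{eq:frame} at least a fraction $k/(\mu r)$ of all rows lie outside their span. None of those rows has been drawn yet, so sampling without replacement only makes the next draw more likely to find one.
\end{remark}

\begin{remark}
The leading constant $1$ cannot be replaced by any $c\in(0,1)$. Choose $r\ge2$ so large that $c'=-cr\ln(1-1/r)<1$. Let $d_1=rm$, let the rows of $V$ be $m$ copies of each of $\mathbf{e}_1^\top/\sqrt m,\ldots,\mathbf{e}_r^\top/\sqrt m$, and let $A=V^\top$. Then $\mu=1$. A sample that misses every copy of $\mathbf{e}_1^\top/\sqrt m$ does not determine the row of $M$. For $s=\lceil cr\ln(rb/\delta)\rceil$, the probability of this event tends, as $m\to\infty$, to
\[
(1-1/r)^s\ge\tfrac12\bigl(\delta/(rb)\bigr)^{c'},
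\]
which exceeds $\delta$ when $\delta$ is small.
\end{remark}

\subsection{Prediction in Current Feature Space}
The ensemble of~\cite{PUFE} uses the weights of AdaNormalHedge~\cite{LS15}. Write $[R]_+=\max\{R,0\}$. For $|R|\le S$, define
\begin{align*}
\Phi(R,S)&=\exp\bigl([R]_+^2/(3S)\bigr),\qquad\Phi(0,0)=1,\\
w(R,S)&=\tfrac12\bigl(\Phi(R+1,S+1)-\Phi(R-1,S+1)\bigr).
\end{align*}
Since $\Phi$ is nondecreasing in $R$, we have $w\ge0$. Let $\Delta_N$ be the probability simplex. In round $t$, the learner chooses $\bm{\alpha}_t\in\Delta_N$ with
\begin{equation}
\label{eq:alpha}
\alpha_{i,t}\propto\I_{i,t}\,w(R_{i,t-1},S_{i,t-1}),
\end{equation}
or any distribution on the awake models if all these products vanish. It predicts $\hat p_t=\sum_i\alpha_{i,t}p_{i,t}$ and suffers $\hat\ell_t=\ell(\hat p_t,y_t)$, which lies in $[0,1]$ by convexity. The statistics in \eqref{eq:alpha} are
\[
R_{i,t}=\sum_{k=1}^tr_{i,k},\quad S_{i,t}=\sum_{k=1}^t|r_{i,k}|,\quad r_{i,t}=\hat\ell_t-\ell_{i,t},
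\]
where model $i$ is charged the loss
\begin{equation}
\label{eq:charge}
\ell_{i,t}=\I_{i,t}\,\ell(p_{i,t},y_t)+(1-\I_{i,t})\,\hat\ell_t.
\end{equation}

If all confidences are $1$, as in Algorithm~4 of~\cite{PUFE}, then \eqref{eq:charge} is the model's own loss. In general, it is the convention of~\cite[Theorem~3]{LS15}, the result that~\cite{PUFE} specializes. Some such convention is necessary, since no learner can keep up with a perfect model that is almost always asleep.

Put $\hat L=\sum_{t=1}^{T_2}\hat\ell_t$, $L_i=\sum_{t=1}^{T_2}\ell_{i,t}$ and $S_i=S_{i,T_2}$, and collect the last two in vectors $\bm L,\bm S\in\R^N$.

\begin{thm}
\label{thm:prediction}
Every $\bm u\in\Delta_N$ satisfies
\[
\hat L\le\bm u^\top\bm L+\sqrt{3(\bm u^\top\bm S)(\ln N+\ln B_0)},
\]
where $B_0=1+\frac1N\sum_{i=1}^N\ln(1+S_i)\le1+\ln(1+T_2)$.
\end{thm}

\begin{remark}
The bound in \cite[Theorem~2]{PUFE} has $\ln B+\ln(1+\ln N)$ in place of $\ln B_0$, where
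\[
B=1+\frac3{2N}\sum_{i=1}^N\bigl(1+\ln(1+S_i)\bigr)=1+\frac32B_0.
\]
It therefore follows from Theorem~\ref{thm:prediction}. The proof in~\cite{PUFE}, which follows~\cite{LS15}, imports its central estimate on $\Phi$ from~\cite[Lemma~2]{LS14} and a summation bound from~\cite[Lemma~14]{GSE14}. It also checks convexity on two separate intervals, sorts the models, and solves an entropy maximization. We prove the central estimate in a few lines. Subtracting $\ln(1+S)$ from $\Phi$ then gives a total potential that never increases, and the theorem is read off directly.
\end{remark}

\section{Related Works}
\label{section:related}
Table~\ref{table:related} groups the earlier arguments by technique.

\begin{table}[!t]
\renewcommand\arraystretch{1.2}
\caption{Earlier arguments related to our proofs.}
\label{table:related}
\centering
\begin{tabular}{l|l}
\hline
Technique & Works\\
\hline
Full rank by matrix concentration & \cite{PUFE,WYZ18,TR10,IW14}\\
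Matroid sampling, frame partitions & \cite{Karger98,CCV09,BCPS12}\\
Analysis of the potential $\Phi$ & \cite{PUFE,LS15,LS14}\\
Analysis of related potentials & \cite{MO14,KvE15,Luo26,FHPQW26}\\
\hline
\end{tabular}
\end{table}

Apart from~\cite{PUFE}, the work closest to Theorem~\ref{thm:complete} is that of Wan, Yi and Zhang~\cite{WYZ18}. They analyze the estimate \eqref{eq:recover} under sampling with replacement, also by matrix Chernoff and with the constant $7$. Talwalkar and Rostamizadeh~\cite{TR10} and Ipsen and Wentworth~\cite{IW14} likewise use concentration to show that sampled rows of an incoherent matrix have full rank. This route also controls the condition number, which matters for noisy data and which our argument does not control. Moreover, letting the deviation parameter tend to $1$ in the matrix Chernoff inequality already gives the constant $1$, and the end of the proof in~\cite{PUFE} already notes that the last of the nested rows determines the outcome. What we contribute to Theorem~\ref{thm:complete} is thus the elementary proof.

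The idea of following the rank of a growing random sample comes from combinatorial optimization. Karger~\cite{Karger98} showed that a random sample from a matroid with many disjoint bases contains a basis, and C\u{a}linescu, Chekuri and Vondr\'ak~\cite{CCV09} extended this to polymatroids. Our recursion for the expected rank deficiency is a coupon collector argument of their kind. It is also known that vectors satisfying \eqref{eq:frame} with small norms can be split into many spanning sets; see Bodmann, Casazza, Paulsen and Speegle~\cite{BCPS12}. Our proof needs no such splitting, because the trace identity supplies the probability of progress directly.

Theorem~\ref{thm:prediction} is a mild sharpening of the bound of Luo and Schapire~\cite{LS15} for a uniform prior. The potential method, the reduction to unit steps by convexity, and the use of an additive correction to $\Phi$ are all theirs~\cite{LS15,LS14}. The bound $\cosh z\le e^{z^2/2}$ is the familiar one behind Hoeffding's inequality, and McMahan and Orabona~\cite{MO14} compare unit steps with Gaussian steps for a similar potential. The step we add is to recognize the resulting exponent as at most a convex combination of $1$ and $\ln\Phi$. Short potential arguments exist for Squint~\cite{KvE15} and a recent variant~\cite{Luo26}, and Freund et al.~\cite{FHPQW26} prove a second-order bound for a variant of NormalHedge. These results concern weights other than \eqref{eq:alpha}.

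\section{Conclusion}
\label{section:conclusion}
We have given elementary proofs of both guarantees of PUFE, with no change to the algorithms and with smaller bounds. Exact recovery follows from counting the rows outside a subspace, and the loss bound follows from one inequality for the potential. It would be interesting to find an equally simple count that yields stable recovery when the rows of $M$ are only close to the row space of $A$.

\begin{thebibliography}{99}
\bibitem{PUFE} B.-J. Hou, L. Zhang, and Z.-H. Zhou, ``Prediction with unpredictable feature evolution,'' arXiv:1904.12171, 2019.
\bibitem{Tropp11} J. A. Tropp, ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Adv. Adapt. Data Anal.}, vol.~3, 2011.
\bibitem{GrossNesme} D. Gross and V. Nesme, ``Note on sampling without replacing from a finite collection of matrices,'' arXiv:1001.2738, 2010.
\bibitem{LS15} H. Luo and R. E. Schapire, ``Achieving all with no parameters: AdaNormalHedge,'' in \emph{COLT}, 2015. arXiv:1502.05934.
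\bibitem{LS14} H. Luo and R. E. Schapire, ``A drifting-games analysis for online learning and applications to boosting,'' in \emph{NIPS}, 2014. arXiv:1406.1856.
\bibitem{GSE14} P. Gaillard, G. Stoltz, and T. van Erven, ``A second-order bound with excess losses,'' in \emph{COLT}, 2014.
\bibitem{WYZ18} Y. Wan, J. Yi, and L. Zhang, ``Matrix completion from non-uniformly sampled entries,'' arXiv:1806.10308, 2018.
\bibitem{TR10} A. Talwalkar and A. Rostamizadeh, ``Matrix coherence and the Nystr\"om method,'' in \emph{UAI}, 2010. arXiv:1004.2008.
\bibitem{IW14} I. C. F. Ipsen and T. Wentworth, ``The effect of coherence on sampling from matrices with orthonormal columns, and preconditioned least squares problems,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~35, 2014. arXiv:1203.4809.
\bibitem{Karger98} D. R. Karger, ``Random sampling and greedy sparsification for matroid optimization problems,'' \emph{Math. Program.}, vol.~82, pp.~41--81, 1998.
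\bibitem{CCV09} G. C\u{a}linescu, C. Chekuri, and J. Vondr\'ak, ``Disjoint bases in a polymatroid,'' \emph{Random Struct. Algorithms}, vol.~35, 2009.
\bibitem{BCPS12} B. G. Bodmann, P. G. Casazza, V. I. Paulsen, and D. Speegle, ``Spanning and independence properties of frame partitions,'' \emph{Proc. Amer. Math. Soc.}, vol.~140, 2012.
\bibitem{MO14} H. B. McMahan and F. Orabona, ``Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations,'' in \emph{COLT}, 2014. arXiv:1403.0628.
\bibitem{KvE15} W. M. Koolen and T. van Erven, ``Second-order quantile methods for experts and combinatorial games,'' in \emph{COLT}, 2015.
\bibitem{Luo26} H. Luo, ``A short note on a variant of the Squint algorithm,'' arXiv:2603.03409, 2026.
\bibitem{FHPQW26} Y. Freund, N. J. A. Harvey, V. S. Portella, Y. Qi, and Y.-X. Wang, ``A second order regret bound for NormalHedge,'' arXiv:2602.08151, 2026.
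\end{thebibliography}

\appendix
Each theorem rests on one lemma, proved here in full.

\subsection{Proof of Theorem~\ref{thm:complete}}
By assumption $\mm_i=V\mathbf{z}$ for some $\mathbf{z}\in\R^r$, so $\mm_{i,\Omega_i}=V_{\Omega_i}\mathbf{z}$. If $V_{\Omega_i}$ has rank $r$, then \eqref{eq:recover} is defined and returns $V\mathbf{z}=\mm_i$. It remains to bound the probability of a smaller rank.

\begin{lem}
\label{lem:rank}
If \eqref{eq:frame} holds and $\Omega$ is a uniformly random subset of $\{1,\ldots,d_1\}$ of a given size, then
\[
\Pr\{\rk V_\Omega<r\}\le r\Bigl(1-\frac1{\mu r}\Bigr)^{|\Omega|}\le re^{-|\Omega|/(\mu r)}.
\]
\end{lem}

By Lemma~\ref{lem:rank} and a union bound, some row fails with probability at most $bre^{-s/(\mu r)}\le\delta$. If the sets are nested, $\rk V_{\Omega_b}=r$ implies $\rk V_{\Omega_i}=r$ for every $i$, so the factor $b$ is not needed. This gives the theorem.

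\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Draw the elements of $\Omega$ one at a time. Let $W_n\subseteq\R^r$ be the span of the vectors $\vv_j$ selected by the first $n$ draws, and let $k_n=r-\dim W_n$.

Condition on the first $n<|\Omega|$ draws. Let $Q$ be the orthogonal projection onto $W_n^\perp$, and let $G=\{j:\vv_j\notin W_n\}$. We have $Q\vv_j=0$ for $j\notin G$, and $\|Q\vv_j\|\le\|\vv_j\|$ for all $j$. Hence \eqref{eq:frame} gives
\[
k_n=\tr Q=\sum_{j=1}^{d_1}\|Q\vv_j\|^2\le|G|\,\frac{\mu r}{d_1}.
\]
No index in $G$ has been drawn. The next draw therefore lies in $G$ with probability $|G|/(d_1-n)\ge k_n/(\mu r)$. In that case $k_{n+1}=k_n-1$, and otherwise $k_{n+1}=k_n$. Taking expectations,
\[
\E k_{n+1}\le\Bigl(1-\frac1{\mu r}\Bigr)\E k_n.
\]
Since $k_0=r$ and $\Pr\{k_{|\Omega|}\ge1\}\le\E k_{|\Omega|}$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prediction}}
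Define $\Psi(R,S)=\Phi(R,S)-\ln(1+S)$.

\begin{lem}
\label{lem:potential}
If $|R|\le S$ and $|a|\le1$, then
\[
\Psi(R+a,S+|a|)\le\Psi(R,S)+a\,w(R,S).
\]
\end{lem}

\begin{proof}
Let $H$ be the average of the two values $\Phi(R\pm1,S+1)$, so that these values are $H\pm w(R,S)$. Put
\[
\theta=\frac1{3(S+1)},\qquad\rho=[R]_+,\qquad x=\ln\Phi(R,S)\ge0.
\]
Then $\theta\rho^2=3S\theta x=(1-3\theta)x$, also when $S=0$. From $[R\pm1]_+\le|\rho\pm1|$ and $\cosh z\le e^{z^2/2}$, we get
\begin{align*}
H&\le e^{\theta(1+\rho^2)}\cosh(2\theta\rho)\le e^{\theta+(1+2\theta)\theta\rho^2}\\
&=e^{\theta+(1+2\theta)(1-3\theta)x}\le e^{\theta+(1-\theta)x}\\
&\le\theta e+(1-\theta)e^x\le\Phi(R,S)+2\theta.
\end{align*}
The last line uses the convexity of the exponential and $e-e^x\le e-1<2$.

Next, $\Phi$ is jointly convex on the cone $\{|R|\le S\}$, origin included, because
\[
\Phi(R,S)=\sup_{\eta\ge0}\exp\bigl((2\eta R-\eta^2S)/3\bigr).
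\]
Write $a=\sigma|a|$ with $\sigma\in\{-1,1\}$. The point $(R+a,S+|a|)$ equals $(1-|a|)(R,S)+|a|(R+\sigma,S+1)$. Thus
\begin{align*}
&\Phi(R+a,S+|a|)\\
&\quad\le(1-|a|)\Phi(R,S)+|a|\bigl(H+\sigma w(R,S)\bigr)\\
&\quad\le\Phi(R,S)+a\,w(R,S)+2\theta|a|.
\end{align*}
Finally, let $z=|a|/(1+S)\in[0,1]$. The concavity of the logarithm gives
\[
2\theta|a|=\tfrac23z\le z\ln2\le\ln(1+z)=\ln\frac{1+S+|a|}{1+S},
\]
which is exactly the increase of the term subtracted in $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prediction}]
We always have $|r_{i,t}|\le1$ and $|R_{i,t}|\le S_{i,t}\le t$. Fix a round $t$, and put $w_i=w(R_{i,t-1},S_{i,t-1})$ and $Z=\sum_i\I_{i,t}w_i\ge0$. By \eqref{eq:alpha}, $\I_{i,t}w_i=Z\alpha_{i,t}$, also when $Z=0$. By \eqref{eq:charge}, $r_{i,t}=\I_{i,t}(\hat\ell_t-\ell(p_{i,t},y_t))$. The convexity of the loss now gives
\[
\sum_{i=1}^Nw_ir_{i,t}=Z\Bigl(\hat\ell_t-\sum_{i=1}^N\alpha_{i,t}\,\ell(p_{i,t},y_t)\Bigr)\le0.
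\]
Applying Lemma~\ref{lem:potential} with $a=r_{i,t}$ and summing over $i$, we see that $\sum_i\Psi(R_{i,t},S_{i,t})$ never increases. Its initial value is $N$, so
\[
\sum_{i=1}^N\Phi(R_{i,T_2},S_i)\le N+\sum_{i=1}^N\ln(1+S_i)=NB_0.
\]
Each term on the left is positive, hence at most $NB_0$. Therefore
\[
\hat L-L_i=R_{i,T_2}\le\sqrt{3S_i\ln(NB_0)}
\]
for every $i$; when $S_i=0$, both sides vanish. Averaging these inequalities with weights $u_i$ and using $\sum_iu_i\sqrt{S_i}\le\sqrt{\bm u^\top\bm S}$ proves the theorem.
\end{proof}

\end{document}
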